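\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\wid}{\mathfrak m}
\newcommand{\Risk}{\mathsf R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Zu}{\mathring{\mathbb Z}_u}
\newcommand{\bI}{\mathbf I}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Adaptive almost full recovery for arbitrary classes of sparsity patterns in nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular function of $d$ variables is observed in Gaussian white noise, and the set of its nonzero ANOVA components is to be recovered under Hamming loss. Zhao, Turcicova and Stepanova found the sharp boundary for almost full recovery when only the size of this set is restricted and $d$ does not grow too fast. Here the set ranges over an arbitrary class. We show that the minimax Hamming risk is determined by the largest petal size of a spread sunflower contained in the class. The upper and lower bounds are nonasymptotic, match at the level of sharp constants, and hold in every dimension and for every interaction order. One selector attains them simultaneously over an exponentially long list of classes, without knowing the sparsity or the signal strength. Thus every class has a sharp almost full selection boundary. We recover the known boundary without growth conditions, find the lower boundaries that hold under weak and strong heredity, and exhibit a simple class whose limiting risk has infinitely many jumps.

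\bigskip
\noindent\textit{Keywords:} Gaussian white noise, functional ANOVA model, structured sparsity, almost full selection, spread measure

\noindent\textit{2020 MSC}: Primary: 62G08, Secondary: 62C20, 05D40
\end{abstract}

\section{Introduction}

This article is concerned with finding the nonzero components of a multivariate signal $f$ from the observation
\begin{equation}\label{model}
dX_\varepsilon(\mathbf t)=f(\mathbf t)\,d\mathbf t+\varepsilon\,dW(\mathbf t),\qquad \mathbf t\in[0,1]^d,
\end{equation}
where $dW$ is Gaussian white noise and $\varepsilon>0$. Zhao, Turcicova and Stepanova \cite{ZTS} determined when almost all of these components can be found, if nothing is assumed about their positions beyond a bound on their number. The components are indexed by sets of variables, however, and models often restrict how these sets fit together. For example, few variables may be involved altogether, or an interaction may require the presence of lower-order effects. We determine the minimax risk under any restriction on the positions, and we attain it adaptively.

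\subsection{Sparsity conditions}

Let $\cU$ be a nonempty collection of nonempty subsets of $\{1,\dots,d\}$. The main example is the collection $\cU_{k,d}$ of all $k$-element subsets. We assume that
\[
f(\mathbf t)=f_\emptyset+\sum_{u\in S}f_u(\mathbf t_u),\qquad \int_0^1f_u(\mathbf t_u)\,dt_j=0\quad\text{for } j\in u,
\]
where $f_\emptyset$ is a constant, $\mathbf t_u=(t_j)_{j\in u}$, and $S\subseteq\cU$ is the unknown \emph{sparsity pattern}. The pattern belongs to a \emph{class} $\cH$, which can be any nonempty family of subsets of $\cU$. We write $K(\cH)=\max\{1,\max_{S\in\cH}|S|\}$. The class studied in \cite{ZTS} is
\begin{equation}\label{card}
\cH^\beta_{k,d}=\bigl\{S\subseteq\cU_{k,d}:|S|\le CN^{1-\beta}\bigr\},\qquad N=N_k=\binom dk,
\end{equation}
with a sparsity index $\beta\in(0,1)$ and a constant $C>1$.

\subsection{Regularity conditions}

In the tensor product trigonometric basis, the coefficients $\theta_\ell$ of $f_u$ are indexed by the set $\Zu$ of those $\ell=(l_1,\dots,l_d)\in\mathbb Z^d$ whose support is $u$. Fix a known smoothness $\sigma>0$ and put $c_\ell^2=(\sum_j(2\pi l_j)^2)^\sigma$. Each active component is assumed to lie in the unit Sobolev ball and to have norm at least $r_u$. That is, $\theta_u=(\theta_\ell)_{\ell\in\Zu}\in\Theta_u(r_u)$, where
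\[
\Theta_u(r)=\Bigl\{\theta_u:\sum_{\ell\in\Zu}c_\ell^2\theta_\ell^2\le1,\ \sum_{\ell\in\Zu}\theta_\ell^2\ge r^2\Bigr\},\qquad 0<r<\bar r_u:=(2\pi)^{-\sigma}|u|^{-\sigma/2}.
\]
Here $1/\bar r_u$ is the smallest $c_\ell$, so the set would be empty for $r>\bar r_u$. Model \eqref{model} reduces to the independent blocks $X_u=(X_\ell)_{\ell\in\Zu}$, $u\in\cU$, given by
\begin{equation}\label{seq}
X_\ell=\mathbf 1(u\in S)\,\theta_\ell+\varepsilon\xi_\ell,\qquad \ell\in\Zu,
\end{equation}
with independent standard normal $\xi_\ell$.

\subsection{Problem statement}

A \emph{selector} is a possibly randomized estimator $\hat S\subseteq\cU$ of $S$. Its maximum Hamming risk and the minimax risk are
\[
\Risk(\hat S,\cH)=\sup_{S\in\cH}\ \sup_{\theta_u\in\Theta_u(r_u),\,u\in S}\E_{S,\theta}|\hat S\sd S|,\qquad \Risk^*(\cH)=\inf_{\hat S}\Risk(\hat S,\cH).
\]
The selector is \emph{almost full} if $\Risk(\hat S,\cH)=o(K(\cH))$ as $\varepsilon\to0$.

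Variable selection in model \eqref{model} was studied for additive signals in \cite{IS,BS}, and exact selection of interactions in \cite{ST}. The main result of \cite{ZTS} concerns the class \eqref{card} with a common radius $r$. It is stated in terms of $a^2=(2\varepsilon^4)^{-1}\min_{\Theta_u(r)}\sum_\ell\theta_\ell^4$. Suppose that $k$ is fixed, $d\to\infty$ and
\begin{equation}\label{growth}
\log N=o\bigl(\varepsilon^{-2k/(2\sigma+k)}\bigr).
\end{equation}
Then almost full selection is possible if $\liminf a^2/(2\log N)>\beta$, and impossible if $\limsup a^2/(2\log N)<\beta$. The selector of \cite{ZTS} adapts to $\beta$ in a known interval $[b,B]\subset(0,1)$. Under further growth conditions, the result extends to all orders $k\le s$ at once, with $s=o(d)$ and $s=o(\log\varepsilon^{-1})$.

We attach to one component an \emph{information} $I$, which is equivalent to $a^2/2$ in the setting of \cite{ZTS}. We attach to a class a combinatorial \emph{width} $\wid(\cH,\lambda)$. Theorems \ref{thU} and \ref{thL} show that, for each $\gamma\in(0,1)$ and all $I\ge I_0$,
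\begin{equation}\label{main}
(1-e^{-c_0I})\,\wid\bigl(\cH,(1+\gamma)I\bigr)\le\Risk^*(\cH)\le\wid\bigl(\cH,(1-\gamma)I\bigr)+K(\cH)\,e^{-c_0I}.
\end{equation}
The constants $c_0,I_0>0$ depend on $\gamma$ only, and there is no condition on $\cH$, $d$, $k$, $\sigma$ or $\varepsilon$. Theorem \ref{thA} replaces adaptation to $\beta$ by adaptation to the class itself.

For patterns restricted only in size, precise results on the Hamming risk in parametric models are given in \cite{BNST,BMNT,ACR}. General classes appear in \cite{ABDL} for detection and in \cite{Kr} for exact recovery. Partial and almost exact recovery of planted graphs is studied in \cite{MNSSZ,LPRZ,Hu,HL}. In particular, Hou and Liu \cite{HL} relate the Kullback--Leibler divergence between two given edge distributions to the first moment threshold, for uniformly sparse families of graphs.

The work closest to \eqref{main} is that of Lee, Pernice, Rajaraman and Zadik \cite[Theorem 4.5]{LPRZ}. They observe the union of $S$ with a Bernoulli($p$) random set. For any family of sets of known common size, they describe the minimax squared error through fractional expectation thresholds, up to a constant factor in $p$. Inequality \eqref{main} is a counterpart of their theorem, with $I$ in the role of $\log(1/p)$. Like them, we use Talagrand's duality \cite{Ta} for the upper bound and the planting argument of \cite{MNSZ} for the lower bound. In their model no element of $S$ is ever missing from the observation. In ours an active component can look inactive, its law is known only to lie in an infinite-dimensional set, and $|S|$ is unknown. The main new tool is a prior defined as the stationary law of a Markov chain on patterns. It controls both kinds of error in one inequality and yields the adaptation to $\cH$.

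\subsection{Notation}

Limits are taken as $\varepsilon\to0$. Dimensions, orders, radii and classes may depend on $\varepsilon$ unless they are said to be fixed. For $B\subseteq\cU$ and vectors indexed by $\cU$, we write $\lambda(B)=\sum_{u\in B}\lambda_u$, $L^B=\prod_{u\in B}L_u$ and $\lambda_*=\min_u\lambda_u$. A number is identified with a constant vector. The law of an inactive block is $\Prob_0$, with expectation $\E_0$, and $x_+=\max(x,0)$.

\section{Construction of the selector}\label{sec:con}

We begin with one component. Let $\mathcal T_u(r)=\{(\theta_\ell^2/\varepsilon^2)_\ell:\theta_u\in\Theta_u(r)\}$ and define
\begin{equation}\label{defI}
I_u(r)=\min_{t\in\mathcal T_u(r)}\sum_\ell\psi(t_\ell),\qquad \psi(t)=\frac{t-\log(1+t)}2 .
\end{equation}
The number $\psi(t)$ is the Kullback--Leibler divergence of $N(0,1+t)$ from $N(0,1)$. Extremal problems of this kind, with their Gaussian priors and quadratic statistics, are classical in signal detection \cite{Er,ISu}. For comparison, $a_u^2(r)=\frac12\min_{\mathcal T_u(r)}\sum_\ell t_\ell^2$. Let $\tau_u(r)$ be the largest coordinate of the minimizer in this second problem. All lemmas are proved in the Appendix.

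\begin{lemma}\label{lemI}
{\rm(a)} The minimizer $t$ in \eqref{defI} exists, is unique and has finite support. With $\omega_\ell=t_\ell/(1+t_\ell)$,
\begin{equation}\label{foc}
\sum_\ell\omega_\ell t_\ell\le4I_u(r),\qquad \sum_\ell\omega_\ell t'_\ell\ge\sum_\ell\omega_\ell t_\ell\quad\text{for all }t'\in\mathcal T_u(r).
\end{equation}
The function $I_u$ is continuous and nondecreasing on $(0,\bar r_u)$, and $I_u(r)\le r^2/(2\varepsilon^2)$.

{\rm(b)} $(1-2\tau_u(r))\,a_u^2(r)/2\le I_u(r)\le a_u^2(r)/2$.
\end{lemma}

From now on $I_u=I_u(r_u)$, $\bI=(I_u)_{u\in\cU}$ and $I_*=\min_uI_u$. When $\cU=\cU_{k,d}$ we take equal radii and write $I$ or $I_k$ for the common value of the $I_u$.

With $t$ and $\omega$ as in Lemma \ref{lemI}, consider the weighted $\chi^2$-type statistic
\[
Z_u(r)=\frac12\sum_{\ell\in\Zu}\bigl[\omega_\ell(X_\ell/\varepsilon)^2-\log(1+t_\ell)\bigr].
\]
It is a log-likelihood ratio, so $\E_0e^{Z_u(r)}=1$. For an integer $n\ge1$, let $r_{u,n}$ be the smallest solution of $I_u(r)=n$ and put $Z_{u,n}=Z_u(r_{u,n})$. If there is no solution, put $Z_{u,n}=0$. Choose a margin $\Delta\ge1$ and set
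\[
\rho=e^{-\Delta},\qquad L_u=\rho^2\sum_{n\ge1}\frac{e^{Z_{u,n}}}{n(n+1)}.
\]
Then $L_u>0$ and $\E_0L_u=\rho^2$, and $L_u$ does not depend on $r_u$.

We turn to the class. Let $\lambda\in(0,\infty)^\cU$. A random set $R\subseteq\cU$ is called \emph{$\lambda$-spread} if
\[
\Prob(B\subseteq R)\le e^{-\lambda(B)}\qquad\text{for all }B\subseteq\cU .
\]
This is the notion of \cite{Ta,ALWZ,FKNP}, written on the logarithmic scale. A \emph{$\lambda$-spread sunflower} in $\cH$ consists of a fixed set $A$, the kernel, and a $\lambda$-spread set $R\subseteq\cU\setminus A$, the petal, such that $A\cup R\in\cH$ almost surely. Decompositions into a kernel and a spread part are standard in extremal set theory \cite{ALWZ,KZ}. Define the \emph{width}
\[
\wid(\cH,\lambda)=\max\bigl\{m:\ \cH\text{ contains a $\lambda$-spread sunflower with }|R|\ge m\text{ a.s.}\bigr\}.
\]
It is an integer between $0$ and $K(\cH)$, nondecreasing in $\cH$ and nonincreasing in $\lambda$.

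A small width means that any part of a pattern can be extended by random guessing. To make this precise, define a \emph{growth rule} $p$ as a choice, for each $A\subsetneq\cU$, of a probability distribution $p_A$ on the nonempty subsets of $\cU\setminus A$. The rule is \emph{$(\cH,\lambda,m)$-admissible} if
\begin{equation}\label{adm}
\sum_{\emptyset\ne B\subseteq S\setminus A}p_A(B)\,e^{\lambda(B)}\ge1\qquad\text{whenever } A\subseteq S\in\cH\text{ and }|S\setminus A|>m .
\end{equation}

\begin{lemma}\label{lemD}
For all $\cH$ and $\lambda$ there is an $(\cH,\lambda,\wid(\cH,\lambda))$-admissible rule $p^{\cH,\lambda}$.
\end{lemma}

Each $p^{\cH,\lambda}_A$ solves a finite linear program. Averaging over constant levels gives a rule that depends on the class alone:
\begin{equation}\label{pH}
p^\cH=\sum_{n\ge1}\frac{p^{\cH,n}}{n(n+1)}.
\end{equation}

Now take a finite or countable list of growth rules $p^{(j)}$ with weights $w_j>0$, $\sum_jw_j=1$. Consider the Markov chain on subsets of $\cU$ whose transition has two stages.
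\begin{enumerate}
\item \emph{Pruning.} Delete each element independently with probability $\rho$. The transition matrix is $P(T,A)=(1-\rho)^{|A|}\rho^{|T\setminus A|}$ for $A\subseteq T$.
\item \emph{Regrowth.} Draw $j$ with probability $w_j$, and apply $p^{(j)}$ a geometric number of times. Given $j$, the transition matrix is defined by $Q_j(\cU,\cdot)=\delta_\cU$ and
\begin{equation}\label{defQ}
Q_j(A,\cdot)=(1-\rho)\,\delta_A+\rho\sum_Bp^{(j)}_A(B)\,Q_j(A\cup B,\cdot),\qquad A\ne\cU .
\end{equation}
\end{enumerate}
Every state leads to $\emptyset$ in one transition with positive probability. Hence there is a unique stationary law $q$, and
\begin{equation}\label{stat}
q=\sum_jw_j\,qPQ_j,\qquad q(\emptyset)>0.
\end{equation}
The selector $\hat S$ is a draw from the distribution
\begin{equation}\label{sel}
\Prob(\hat S=T\mid X)=\frac{q(T)L^T}{\sum_{T'\subseteq\cU}q(T')L^{T'}},\qquad T\subseteq\cU .
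\end{equation}
In the proof, pruning controls the false positives and regrowth controls the missed components. By \emph{the selector for a list of classes} $\cH_j$ with weights $w_j$ we mean \eqref{sel} with $p^{(j)}=p^{\cH_j}$.

The nonrandomized selector $\{u:\Prob(u\in\hat S\mid X)>1/2\}$ has, coordinate by coordinate, at most twice the risk of $\hat S$. It is therefore almost full whenever $\hat S$ is. We make no claim of computational efficiency for general classes.

\section{Main results}\label{sec:main}

In Theorems \ref{thU}--\ref{thL}, $\gamma\in(0,1)$ is arbitrary, and $c_0$ and $I_0$ are positive constants that depend on $\gamma$ only. We first consider a known class and known radii.

\begin{theorem}\label{thU}
Let $I_*\ge I_0$. For every class $\cH$, the selector \eqref{sel} with the single rule $p^{\cH,(1-\gamma)\bI}$ and $\Delta=\gamma I_*/20$ satisfies
\[
\Risk(\hat S,\cH)\le\wid\bigl(\cH,(1-\gamma)\bI\bigr)+K(\cH)\,e^{-c_0I_*}.
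\]
\end{theorem}

In the next theorem, the selector does not use the true class, the size of $S$, the radii or $\gamma$.

\begin{theorem}\label{thA}
Let $\hat S$ be the selector for a list of classes $\cH_j$ with weights $w_j$ and margin $\Delta\ge1$. Suppose that $I_*\ge\max(I_0,20\Delta/\gamma)$. Then for all $j$, all $S\in\cH_j$ and all $\theta_u\in\Theta_u(r_u)$,
\[
\E_{S,\theta}|\hat S\sd S|\le\wid\bigl(\cH_j,(1-\gamma)I_*\bigr)+\frac{\log(1/w_j)}\Delta+(|S|+1)\bigl(2e^{-\Delta}+e^{-c_0I_*}\bigr).
\]
\end{theorem}

The width is also a lower bound.

\begin{theorem}\label{thL}
Let $\lambda_u\ge\max\{(1+\gamma)I_u,I_0\}$ for all $u\in\cU$. For every class $\cH$,
\[
\Risk^*(\cH)\ge\bigl(1-e^{-c_0\lambda_*}\bigr)\,\wid(\cH,\lambda).
\]
The same bound holds for the Bayes risk under a suitable prior on the parameter set.
\end{theorem}

These theorems give every class a sharp boundary. Let $\cU=\cU_{k,d}$ with $N\to\infty$, and let $\cH=\cH_\varepsilon$ be arbitrary. Define its \emph{effective sparsity index} by
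\[
\beta^*=\inf\bigl\{g>0:\ \wid(\cH,g\log N)=o(K(\cH))\bigr\}.
\]
A $\lambda$-spread set has $\E|R|\le Ne^{-\lambda}$, so $\beta^*\in[0,1]$.

\begin{corollary}\label{cor}
{\rm(a)} Suppose that $\liminf I/\log N>\beta^*$. Take $\Delta=\sqrt{\log N}$ and any list in which $\cH$ has a weight $w$ with $\log(1/w)=o(K(\cH)\Delta)$. Then the selector for this list is almost full over $\cH$.

{\rm(b)} If $\limsup I/\log N<\beta^*$, then no selector is almost full over $\cH$.
\end{corollary}

The price of adaptation in Theorem \ref{thA} has the right order. For $J$ equally weighted classes and $\Delta=\gamma I/20$, it equals $20\log J/(\gamma I)$. Conversely, let $m\ge1$ satisfy $\lceil me^{2I}\rceil\le N$, and fix a set of $\lceil me^{2I}\rceil$ components. Let $S_1,\dots,S_J$ be its $m$-element subsets, so that $\log J\le m(2I+2)$. Each class $\{S_j\}$ has width zero. Their union has width $m$ at level $2I$, by \eqref{unif} below. By Theorem \ref{thL}, for large $I$ every selector has risk at least $\log J/(3I)$ on one of these classes. Thus one can adapt to any $\exp(o(KI))$ classes of patterns of size at most $K$ at an extra cost $o(K)$, and in general not to $\exp(\delta KI)$ classes with fixed $\delta>0$.

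\section{Examples}\label{sec:ex}

Two elementary bounds often determine the width. First, a uniformly distributed $m$-element subset $R$ of an $n$-element set satisfies
\begin{equation}\label{unif}
\Prob(B\subseteq R)\le(m/n)^{|B|}.
\end{equation}
Second, suppose that each pattern in $\cH$ lies in one of $J$ given sets of size at most $n$. Then, for constant $\lambda$,
\begin{equation}\label{cont}
\wid(\cH,\lambda)\le\max\bigl(ne^{2-\lambda},\ \log J\bigr).
\end{equation}
Indeed, a petal of size at least $m\ge1$ contains an $m$-element subset of one of these sets. Hence $1\le J\binom nme^{-\lambda m}\le J(ne^{1-\lambda}/m)^m$, and the last expression is at most $Je^{-m}$ if $m\ge ne^{2-\lambda}$.

\medskip
\noindent\textbf{A bound on the number of components.} Let $\cH=\{S\subseteq\cU_{k,d}:|S|\le K\}$. By \eqref{unif} and the bound $\E|R|\le Ne^{-\lambda}$,
\[
\wid(\cH,\lambda)=\min\bigl(K,\lfloor Ne^{-\lambda}\rfloor\bigr).
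\]
Therefore, whenever $N/K\to\infty$,
\[
\frac{\Risk^*(\cH)}K\to0\ \text{ if }\ \liminf\frac I{\log(N/K)}>1,\qquad
\frac{\Risk^*(\cH)}K\to1\ \text{ if }\ \limsup\frac I{\log(N/K)}<1.
\]
For the class \eqref{card} this gives $\beta^*=\beta$. By Theorem \ref{thA}, the selector for the single class of all patterns, with $\Delta=\sqrt{\log N}$, attains the boundary for all $\beta\in(0,1)$ at once.

Under \eqref{growth}, one has $\tau_u(r)\to0$ at the radii where $a^2\asymp\log N$; see the proof of Theorem 3 in \cite{ZTS}. Lemma \ref{lemI}(b) then gives $I\sim a^2/2$ at these radii. Since $I$ and $a$ are monotone in $r$, we recover the boundary of Theorems 1--3 of \cite{ZTS}. Once it is written in terms of $I$, it requires neither \eqref{growth}, nor a fixed $k$, nor the interval $[b,B]$.

\medskip
\noindent\textbf{Few interactions among few variables.} For a general class, the normalized risk need not jump from one to zero. Let $k=2$, so that patterns are graphs on $\{1,\dots,d\}$.

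\begin{proposition}\label{stair}
Let $\cH$ consist of the patterns with at most $K$ pairwise interactions that involve at most $D$ variables altogether. Suppose that $K\to\infty$, $\log K=o(\log d)$, $D/K\to\alpha\in(0,\infty)$ and $I/\log d\to g$. Then
\[
\frac{\Risk^*(\cH)}K\to\varphi(g):=
\begin{cases}
\min(1,\alpha/g),&0<g\le1,\\[2pt]
\min\bigl(1,\frac{\alpha n}{n+1}\bigr),&1+\frac1{n+1}<g<1+\frac1n,\quad n=1,2,\dots,\\[2pt]
0,&g>2.
\end{cases}
\]
\end{proposition}

For $\alpha\le1$, the limiting risk has infinitely many jumps, which accumulate at $g=1$.

\section{Extensions}\label{sec:ext}

We now let $\cU=\bigcup_{k\le s}\cU_{k,d}$, where $d\to\infty$ and $1\le s\le d-1$, with one radius for each order. Theorems \ref{thU} and \ref{thL} already cover the total Hamming loss for any class of such patterns. The aggregate risk of \cite{ZTS} asks for more, because it normalizes each order separately. Put $S_k=S\cap\cU_{k,d}$. For a class with $|S_k|\le K_k$, define
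\[
\mathcal R(\hat S,\cH)=\sup_{S\in\cH}\sup_\theta\ \sum_{k=1}^s\frac{\E_{S,\theta}|\hat S_k\sd S_k|}{K_k},\qquad \mathcal R^*(\cH)=\inf_{\hat S}\mathcal R(\hat S,\cH).
\]

\begin{theorem}\label{thP}
Let $\cH=\{S:S_k\in\cH^{(k)}\text{ for all }k\le s\}$ with arbitrary classes $\cH^{(k)}$, and let $K_k=K(\cH^{(k)})$. If $\liminf\min_kI_k/\log N_k>0$, then for every $\gamma\in(0,1)$
\[
(1-o(1))\sum_{k=1}^s\frac{\wid(\cH^{(k)},(1+\gamma)I_k)}{K_k}\le\mathcal R^*(\cH)\le\sum_{k=1}^s\frac{\wid(\cH^{(k)},(1-\gamma)I_k)}{K_k}+o(1).
\]
\end{theorem}

The orders can also be linked by heredity (see \cite{YY} for this terminology and for estimation rates in linear models). For $k\ge2$, call the $(k-1)$-element subsets of $u\in\cU_{k,d}$ its \emph{parents}. A pattern obeys \emph{weak heredity} if each of its members of order at least two has a parent in the pattern. It obeys \emph{strong heredity} if all these parents are in the pattern.

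Let $K_k=\lfloor CN_k^{1-\beta_k}\rfloor$ with fixed $C\ge1$ and $\beta_k\in(0,1)$, and put $\beta_0=0$. We consider all patterns with $|S_k|\le K_k$ for $k\le s$ in three models, and attach numbers $g_k$ to each model.
\begin{enumerate}
\item[(i)] No heredity, $\beta_k=\beta$ for $k\ge1$, and any $s=s_\varepsilon\le d-1$. Here $g_k=\beta$.
\item[(ii)] Weak heredity. Here $g_k=\beta_k-\frac{k-1}k\beta_{k-1}$.
\item[(iii)] Strong heredity. Here $g_k=\beta_k-\beta_{k-1}$.
\end{enumerate}
In (ii) and (iii) we assume that $s$ is fixed, that $g_k\ge0$, and that $k(1-\beta_k)$ is strictly increasing in $k$. The last two conditions hold if $\beta_1=\dots=\beta_s$.

One selector serves all three models. For $k\ge2$ and $1\le n\le N_{k-1}$, let $\mathcal W_{k,n}$ be the class of those $T\subseteq\cU_{k,d}$ for which some $n$-element subset of $\cU_{k-1,d}$ contains a parent of each member of $T$. Define $\mathcal S_{k,n}$ in the same way, with all parents in place of one. In order $k$, give weight $1/2$ to the class of all patterns and weight $1/(4N_{k-1})$ to each $\mathcal W_{k,n}$ and $\mathcal S_{k,n}$. In order $1$, use only the class of all patterns. Let $\hat S_k$ be the selector for this list with $\Delta_k=\sqrt{\log N_k}$, and let $\hat S=\bigcup_k\hat S_k$.

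\begin{theorem}\label{thH}
Let $\cH$ be the class of any one of the models {\rm(i)--(iii)}. Then
\begin{align*}
\mathcal R(\hat S,\cH)\to0\qquad&\text{if}\quad\liminf\ \min_{k\le s}\Bigl(\frac{I_k}{\log N_k}-g_k\Bigr)>0,\\
\liminf\mathcal R^*(\cH)\ge1\qquad&\text{if}\quad\limsup\ \min_{k\le s}\Bigl(\frac{I_k}{\log N_k}-g_k\Bigr)<0 .
\end{align*}
\end{theorem}

Model (i) is that of Theorems 4--7 in \cite{ZTS}, now without growth conditions on $s$ and $d$. With a common index $\beta$, weak heredity lowers the boundary in order $k$ from $\beta$ to $\beta/k$. Strong heredity lowers it to zero for $k\ge2$. The selector achieves these gains without being told whether heredity holds.

\section{Proofs of Theorems}

We use two estimates for a single block. Together they show that $I_u$ is the amount of evidence that an active block provides in the worst case.

\begin{lemma}\label{lemZ}
If $\theta_u\in\Theta_u(r)$ and $0<h\le1$, then $\E_{\theta_u}e^{-hZ_u(r)}\le\exp\{-(h-3h^2)I_u(r)\}$.
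\end{lemma}

\begin{lemma}\label{lemP}
For each $\gamma\in(0,1)$ there are $h\in(0,1)$ and $\bar I_0$, depending only on $\gamma$, with the following property. If $\bar I\ge\max(I_u(r),\bar I_0)$, then there is a prior $\nu$ on $\Theta_u(r)$, supported on a bounded finite-dimensional set, such that $\Lambda=\int(d\Prob_{\theta_u}/d\Prob_0)\,\nu(d\theta_u)$ satisfies
\[
\E_0\Lambda^{1+h}\le\exp\{h(1+\gamma/2)\bar I\}.
\]
\end{lemma}

Both upper bounds follow from the next inequality.

\begin{proposition}\label{oracle}
Let $\hat S$ be given by \eqref{sel}, and let $p^{(j)}$ be $(\cH,(1-\gamma/2)\bI,m)$-admissible, where $m\ge0$. Suppose that $I_*$ exceeds a constant depending on $\gamma$, and that $1\le\Delta\le\gamma I_*/20$. Then for all $S\in\cH$ and $\theta_u\in\Theta_u(r_u)$,
\[
\E_{S,\theta}|\hat S\sd S|\le m+\frac{\log(1/w_j)}\Delta+2(|S|+1)e^{-\Delta}+|S|\,e^{-\gamma^2I_*/200}.
\]
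\end{proposition}

\begin{proof}
Put $\lambda=(1-\gamma/2)\bI$ and $X_S=(X_u)_{u\in S}$, and define
\[
V=\sum_{T\subseteq\cU}q(T)L^Te^{\Delta(|T\sd S|-m)},\qquad \cZ_S=\sum_{T\subseteq S}q(T)L^T,\qquad U=\sum_{u\in S}(\lambda_u+2\Delta-\log L_u)_+ .
\]
The variables $\cZ_S$ and $U$ are functions of $X_S$. Also, $\cZ_S$ is positive and does not exceed the denominator in \eqref{sel}. We apply Jensen's inequality first to the draw of $\hat S$ and then to the inactive blocks. This gives
\begin{equation}\label{jensen}
\Delta\bigl(\E|\hat S\sd S|-m\bigr)\le\E\log\frac{\E(V\mid X_S)}{\cZ_S}.
\end{equation}

\emph{Pruning.} Write $T=A\cup B$ with $A\subseteq S$ and $B\cap S=\emptyset$. Then $|T\sd S|=|S\setminus A|+|B|$ and $\E(L^B\mid X_S)\,e^{\Delta|B|}=\rho^{|B|}$. By the definition of $P$,
\[
\sum_{B\subseteq\cU\setminus S}q(A\cup B)\rho^{|B|}\le(1-\rho)^{-|A|}(qP)(A).
\]
Therefore
\begin{equation}\label{prune}
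\E(V\mid X_S)\le(1-\rho)^{-|S|}\sum_{A\subseteq S}(qP)(A)\,L^Ae^{\Delta(|S\setminus A|-m)}.
\end{equation}

\emph{Regrowth.} We claim that, for all $A\subseteq S$,
\begin{equation}\label{claim}
F(A):=\sum_{\substack{T:\,A\subseteq T\subseteq S\\|S\setminus T|\le m}}Q_j(A,T)\,e^{\lambda(T\setminus A)+\Delta|T\setminus A|}\ge1-\rho .
\end{equation}
The proof is by induction on $|S\setminus A|$. If $|S\setminus A|\le m$, the term $T=A$ suffices. Otherwise, use \eqref{defQ}, the induction hypothesis, the bound $\rho e^{\Delta|B|}\ge1$ for $B\ne\emptyset$, and \eqref{adm}:
\[
F(A)\ge\rho\sum_{\emptyset\ne B\subseteq S\setminus A}p^{(j)}_A(B)\,e^{\lambda(B)+\Delta|B|}F(A\cup B)\ge1-\rho .
\]

Each $T$ in \eqref{claim} satisfies $|S\setminus A|-m\le|T\setminus A|$. By the definition of $U$, it also satisfies $e^{\lambda(T\setminus A)+2\Delta|T\setminus A|}\le e^UL^{T\setminus A}$. Multiplying \eqref{claim} by $L^Ae^{\Delta(|S\setminus A|-m)}$, we obtain
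\[
L^Ae^{\Delta(|S\setminus A|-m)}\le\frac{e^U}{1-\rho}\sum_{T\subseteq S}Q_j(A,T)L^T .
\]
Insert this into \eqref{prune}. Since $qPQ_j\le q/w_j$ by \eqref{stat},
\[
\E(V\mid X_S)\le(1-\rho)^{-|S|-1}\,w_j^{-1}\,e^U\cZ_S .
\]
As $\rho\le1/2$, we have $-\log(1-\rho)\le2\rho$, and \eqref{jensen} yields
\begin{equation}\label{almost}
\Delta\bigl(\E|\hat S\sd S|-m\bigr)\le\log(1/w_j)+2\rho(|S|+1)+\E U .
\end{equation}

\emph{The active blocks.} Fix $u\in S$ and let $n=\lfloor I_u\rfloor$. By Lemma \ref{lemI}(a), $r_{u,n}$ exists and is at most $r_u$. Hence $\theta_u\in\Theta_u(r_{u,n})$. We have $4\Delta\le\gamma I_u/5$ and, for large $I_u$, $1+\log(n(n+1))\le\gamma I_u/20$. Consequently
\[
\lambda_u+2\Delta-\log L_u\le\lambda_u+4\Delta+\log(n(n+1))-Z_{u,n}\le(1-\gamma/4)n-Z_{u,n}.
\]
Take $h=\gamma/24$. The inequality $x_+\le e^{hx}/h$ and Lemma \ref{lemZ} give, for large $I_u$,
\[
\E(\lambda_u+2\Delta-\log L_u)_+\le h^{-1}e^{-(h\gamma/4-3h^2)n}=h^{-1}e^{-\gamma^2n/192}\le e^{-\gamma^2I_u/200}.
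\]
Sum over $u\in S$, substitute into \eqref{almost}, and divide by $\Delta\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thU}]
Admissibility is preserved when $\lambda$ increases. By Lemma \ref{lemD}, Proposition \ref{oracle} therefore applies with $m=\wid(\cH,(1-\gamma)\bI)$ and $w_j=1$. The remainder is at most $K(\cH)(4e^{-\gamma I_*/20}+e^{-\gamma^2I_*/200})$, which has the required form for large $I_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
Let $n=\lceil(1-\gamma)I_*\rceil$. For large $I_*$ we have $n+\log(n(n+1))\le(1-\gamma/2)I_*$. Hence
\[
e^{(1-\gamma/2)\bI(B)}\ge n(n+1)\,e^{n|B|}\qquad\text{for all }B\ne\emptyset .
\]
By \eqref{pH} and Lemma \ref{lemD}, the rule $p^{\cH_j}$ is then $(\cH_j,(1-\gamma/2)\bI,m)$-admissible with $m=\wid(\cH_j,n)\le\wid(\cH_j,(1-\gamma)I_*)$. Apply Proposition \ref{oracle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thL}]
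Let $(A,R)$ be a $\lambda$-spread sunflower in $\cH$ with $|R|\ge\wid(\cH,\lambda)$, and let $\pi$ be the law of $R$. Let $\nu_u$ and $\Lambda_u$ be given by Lemma \ref{lemP} with $r=r_u$ and $\bar I=\lambda_u/(1+\gamma)$. Take $S=A\cup R$, and draw the $\theta_u\sim\nu_u$ independently of each other and of $R$. Below, $\E$ refers to the resulting joint law. All logarithms are integrable, since $|\log\Lambda_u|$ grows at most linearly in finitely many coordinates.

The blocks in $A$ are independent of $R$ and of the other blocks. The posterior law of $R$ is therefore $\pi(T)\Lambda^T/\cZ$, where $\cZ=\sum_T\pi(T)\Lambda^T$. Moreover, $\cZ$ is the density of the blocks outside $A$ with respect to pure noise. Thus $\E\log\cZ$ is a Kullback--Leibler divergence, and it is nonnegative.

Let $R'$ be a draw from the posterior, independent of $R$ given the data, and put $\hat p_u=\Prob(u\in R\mid X)$. The Bayes risk of any selector is at least
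\begin{equation}\label{bayes}
\sum_{u\notin A}\E\min(\hat p_u,1-\hat p_u)\ge\sum_{u\notin A}\E\,\hat p_u(1-\hat p_u)=\E|R|-\E|R\cap R'| .
\end{equation}
To bound the overlap, apply Jensen's inequality to $R'$. Then apply it to the inactive blocks, conditionally on $R$ and $(X_u)_{u\in R}$, using $\E_0\Lambda_u=1$. Finally, group the sets $T$ by the value $B$ of $R\cap T$ and use the spread property:
\begin{align*}
\E|R\cap R'|&\le\E\log\sum_T\pi(T)\Lambda^Te^{|R\cap T|}-\E\log\cZ
\le\E\log\sum_T\pi(T)\Lambda^{R\cap T}e^{|R\cap T|}\\
&\le\E\log\sum_{B\subseteq R}e^{|B|-\lambda(B)}\Lambda^B=\E\sum_{u\in R}\log\bigl(1+e^{1-\lambda_u}\Lambda_u\bigr).
\end{align*}
Given $R$, a block $u\in R$ has density $\Lambda_u$ with respect to $\Prob_0$. We have $\log(1+x)\le x^h/h$ for $x\ge0$ and $0<h\le1$. By Lemma \ref{lemP}, the conditional expectation of the $u$th term is therefore at most
\[
h^{-1}e^{h(1-\lambda_u)}\E_0\Lambda_u^{1+h}\le h^{-1}\exp\Bigl\{h-\frac{h\gamma\lambda_u}{2(1+\gamma)}\Bigr\}\le e^{-h\gamma\lambda_*/5}
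\]
for large $\lambda_*$. Hence $\E|R\cap R'|\le e^{-h\gamma\lambda_*/5}\,\E|R|$, and \eqref{bayes} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (a), choose $g>\beta^*$ and $\gamma$ such that $(1-\gamma)I\ge g\log N$ for small $\varepsilon$. All three terms in Theorem \ref{thA} are then $o(K(\cH))$. In (b), choose $0<g<\beta^*$ and $\gamma$ such that $(1+\gamma)I\le g\log N$ for small $\varepsilon$. Apply Theorem \ref{thL} with $\lambda=g\log N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stair}]
By \eqref{main} and the continuity of $\varphi$ on its domain, it suffices to prove that $\wid(\cH,x\log d)/K\to\varphi(x)$ for each $x\ne1$ in that domain. Let $v(B)$ be the number of vertices covered by an edge set $B$.

Take an $(x\log d)$-spread sunflower with petal $R$, and let $0<y<x$. For $1\le b\le K$, there are at most $d^{yb}(4K^2)^b$ sets $B$ with $|B|=b$ and $v(B)<yb$. Indeed, one can first choose $\min(\lfloor yb\rfloor,2b)$ vertices and then $b$ edges among them. The probability that $R$ contains such a set is thus at most $\sum_{b\ge1}(4K^2d^{y-x})^b=o(1)$. So, for small $\varepsilon$, some realization of $R$ has $v(B)\ge y|B|$ for all $B\subseteq R$.

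This realization satisfies $|R|\le\min(K,D/y)$, and it is empty if $y>2$. If $y>1+1/(n+1)$, each of its connected components, with $b$ edges and $v$ vertices, satisfies $yb\le v\le b+1$. This forces $b\le n$ and $v=b+1$, so that $|R|\le Dn/(n+1)$. Letting $y\uparrow x$ gives the upper bound in all cases.

For the lower bound, we take a fixed graph $G$ and a number $y>x$ such that $v(G)=y|G|$ and $v(B)\ge y|B|$ for all $B\subseteq G$. If $1+1/(n+1)<x<1+1/n$, a tree with $n$ edges will do, with $y=1+1/n$. If $x<1$, every rational $y\in(x,1)$ is possible. This follows from the theorem of Ruci\'nski and Vince \cite{RV} that, whenever $1\le v-1\le b\le\binom v2$, there is a graph with $v$ vertices and $b$ edges none of whose subgraphs has a larger ratio of edges to vertices.

Take as many vertex-disjoint copies of $G$ as the class allows. Their union has at least $\min(K,D/y)-|G|$ edges. Let $R$ be its image under a uniform permutation of the variables. Then $\Prob(B\subseteq R)\le(D/d)^{v(B)}$, and this probability is zero unless $v(B)\ge y|B|$. Since $(D/d)^y\le d^{-x}$ for small $\varepsilon$, the set $R$ is $(x\log d)$-spread. This gives the lower bound, on letting $y\downarrow x$ when $x<1$.
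\end{proof}

For the last two proofs, note that $N_k\ge\max\{d,2^{\min(k,d-k)}\}$ for $1\le k\le d-1$. By dominated convergence,
\begin{equation}\label{sums}
\sum_{k=1}^{d-1}e^{-\sqrt{\log N_k}}\to0,\qquad\text{and hence}\qquad\sum_{k=1}^{d-1}N_k^{-\delta}\to0\quad\text{for each }\delta>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thP}]
Apply Theorem \ref{thU} in each order. The normalized remainders add up to $\sum_ke^{-c_0I_k}$, which tends to zero by \eqref{sums}. For the lower bound, take the product over $k$ of the priors from Theorem \ref{thL}, with $\lambda=(1+\gamma)I_k$. Under this prior the orders are independent, so their Bayes risks add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thH}]
\emph{Upper bound.} Suppose that $I_k\ge(g_k+\delta)\log N_k$ for all $k$, where $\delta\in(0,1)$. With $\gamma=\delta/4$ we have $(1-\gamma)I_k\ge(g_k+\delta/2)\log N_k$. For small $\varepsilon$, Theorem \ref{thA} applies in all orders.

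In model (i), and for $k=1$ in the other models, use the class of all patterns. Its width at level $(1-\gamma)I_k$ is at most $N_k^{1-\beta_k-\delta/2}\le2K_kN_k^{-\delta/2}$, and its weight is at least $1/2$. After division by $K_k$, each term in Theorem \ref{thA} has a sum over $k$ that tends to zero, by \eqref{sums}.

Now let $k\ge2$ in model (ii) or (iii), and put $n=K_{k-1}$. Then $S_k$ belongs to $\mathcal W_{k,n}$ or $\mathcal S_{k,n}$, respectively. There are at most $J=N_{k-1}^n$ choices of the $n$ parents. At most $nd$ members of $\cU_{k,d}$ have a parent among the chosen ones. At most $n^{k/(k-1)}$ members have all their parents among them. To see the latter, write the members as increasing $k$-tuples and apply the Loomis--Whitney inequality \cite{LW}: if each of the $k$ projections of a finite set $E\subset\mathbb Z^k$ that omit one coordinate has at most $n$ points, then $|E|^{k-1}\le n^k$.

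In both models the count is $O(K_kN_k^{g_k})$, by the definition of $g_k$. Also $\log J=o(K_k)$, because $k(1-\beta_k)$ is strictly increasing. By \eqref{cont}, the width at level $(1-\gamma)I_k$ is $o(K_k)$. The weight of the class satisfies $\log(1/w)=O(\log d)=o(K_k)$. Since $s$ is fixed, Theorem \ref{thA} gives $\mathcal R(\hat S,\cH)\to0$.

\emph{Lower bound.} There are $\delta\in(0,1)$ and $k=k_\varepsilon$ such that $I_k\le(g_k-\delta)\log N_k$ for small $\varepsilon$. In particular, $g_k\ge\delta$. We shall fix the patterns in all other orders and find a set $\cC\subseteq\cU_{k,d}$ with two properties: $|\cC|$ is at least a constant multiple of $K_kN_k^{g_k}$, and every $K_k$-element subset of $\cC$ is allowed as $S_k$. We always take $S_i=\emptyset$ for $i>k$.
\begin{itemize}
\item In model (i), or if $k=1$, let $\cC=\cU_{k,d}$ and leave the lower orders empty.
\item In model (ii), start from any $S_1$ of size $K_1$. If $|S_{i-1}|\asymp K_{i-1}$, then at least $|S_{i-1}|(d-i+1)/i\asymp K_iN_i^{g_i}$ members of $\cU_{i,d}$ have a parent in $S_{i-1}$. For $i<k$, choose $S_i$ among them with $|S_i|\le K_i$ and $|S_i|\asymp K_i$, which is possible since $g_i\ge0$. For $i=k$, let $\cC$ consist of all of them.
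\item In model (iii), fix $\lfloor\kappa d^{1-\beta_{k-1}}\rfloor$ variables, where $\kappa>0$ is a small constant. Let $S_i$, for $i<k$, consist of all $i$-element sets of these variables, and let $\cC$ consist of all $k$-element sets. Then $|S_i|\le K_i$, since $\beta_i\le\beta_{k-1}$.
\end{itemize}
Put $\lambda=(g_k-\delta/2)\log N_k$. Then $\lambda\to\infty$ and $\lambda\ge(1+\delta/2)I_k$. For small $\varepsilon$ we also have $K_k/|\cC|\le e^{-\lambda}$. By \eqref{unif}, the class of $K_k$-element subsets of $\cC$ has width $K_k$ at level $\lambda$. Fix the coefficients in the other orders, so that their data serve only as randomization. Theorem \ref{thL} then shows that the $k$th term alone makes $\mathcal R^*(\cH)$ at least $1-o(1)$.
\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lemI}]
(a) The set $\mathcal T_u(r)$ is convex. It is compact in $\ell_1$ because $c_\ell\to\infty$. The objective is strictly convex and Lipschitz in $\ell_1$, so it has a unique minimizer $t$. Since $r<\bar r_u$, both linear constraints can be satisfied strictly. The Lagrange multiplier theorem gives $x,y\ge0$ such that $\psi'(t_\ell)=(x-yc_\ell^2)_+$ for all $\ell$. If $y=0$, then $t$ is constant on an infinite set, contrary to $0<\sum t_\ell<\infty$. So $y>0$ and the support is finite.

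The derivative $\psi'(t)=t/(2(1+t))$ is concave and vanishes at zero. Hence $\psi(t)\ge t\psi'(t)/2$, which gives the first inequality in \eqref{foc}. The second is the first-order condition at the minimizer. The function $I_u$ is nondecreasing and convex in $r^2$, so it is continuous on the open interval. Putting mass $r^2/\varepsilon^2$ on a coordinate with the smallest $c_\ell$ gives $I_u(r)\le r^2/(2\varepsilon^2)$.

(b) The upper bound follows from $\psi(t)\le t^2/4$. For the lower bound we may assume that $\tau=\tau_u(r)<1/2$. Let $t^*$ minimize $\sum t_\ell^2$ over $\mathcal T_u(r)$. Then $\sum t^*_\ell t_\ell\ge\sum(t^*_\ell)^2=2a_u^2(r)$ for all $t\in\mathcal T_u(r)$. For $0\le v<1$, the inequality $\log x\le x-1$ at $x=(1+t)(1-v)$ gives
\[
2\psi(t)\ge vt+v+\log(1-v)\ge vt-\frac{v^2}{2(1-v)} .
\]
Taking $v=t_\ell^*$ and summing, we get $2I_u(r)\ge a_u^2(r)(1-2\tau)/(1-\tau)$.
\end{proof}

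\begin{proof}[Proof of Lemma \ref{lemD}]
This is the duality of \cite{Ta}, applied separately to each $A$. Let $m=\wid(\cH,\lambda)$ and
\[
\mathcal L_A=\{S\setminus A:\ A\subseteq S\in\cH,\ |S\setminus A|>m\}.
\]
If $\mathcal L_A$ is empty, choose $p_A$ arbitrarily. Otherwise, consider the finite zero-sum game in which the minimizer picks $R\in\mathcal L_A$, the maximizer picks a nonempty $B\subseteq\cU\setminus A$, and the payoff is $e^{\lambda(B)}\mathbf 1(B\subseteq R)$. By the definition of $m$, no distribution on $\mathcal L_A$ is $\lambda$-spread. So the value of the game is at least one. By the minimax theorem, an optimal mixed strategy $p_A$ of the maximizer satisfies \eqref{adm}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemZ}]
If $Y\sim N(\mu,1)$ and $0\le\omega\le1$, then
\[
\log\E e^{-h\omega Y^2/2}=-\frac12\log(1+h\omega)-\frac{h\omega\mu^2}{2(1+h\omega)}\le-\frac{h\omega}2+\frac{h^2\omega^2}4-\frac{h(1-h)}2\,\omega\mu^2 .
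\]
Sum over $\ell$ with $\mu_\ell=\theta_\ell/\varepsilon$. By \eqref{foc}, $\sum\omega_\ell\mu_\ell^2\ge\sum\omega_\ell t_\ell$. Since $\omega_\ell(1+t_\ell)=t_\ell$ and $\omega_\ell\le t_\ell$, we obtain
\[
\log\E_{\theta_u}e^{-hZ_u(r)}\le-hI_u(r)+\frac{3h^2}4\sum_\ell\omega_\ell t_\ell\le-(h-3h^2)I_u(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemP}]
Put $\delta=\gamma/10$. Choose $M\ge1$ such that $t/2\le(1+\delta)\psi(t)$ for $t>M$, and let $h=\delta/(4(1+M))$. Let $t$ be the minimizer in \eqref{defI}, and define
\[
G=\{\ell:0<t_\ell\le M\},\qquad z=\sum_{\ell\in G}t_\ell,\qquad V=\sum_{\ell\in G}t_\ell^2 .
\]
By \eqref{foc}, $V\le4(1+M)\bar I$. We describe the prior in terms of $\mu=\theta_u/\varepsilon$. Outside $G$, set $\mu_\ell=\sqrt{t_\ell}$. The contribution of these coordinates to $\log\E_0\Lambda^{1+h}$ is
\begin{equation}\label{large}
\frac{h(1+h)}2\sum_{\ell\notin G}t_\ell\le h(1+\delta)^2\sum_{\ell\notin G}\psi(t_\ell).
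\end{equation}
If $z\le\delta\bar I$, set $\mu_\ell=\sqrt{t_\ell}$ on $G$ as well. This adds at most $h\delta\bar I$, so the total is at most $h(1+4\delta)\bar I$, as required.

Suppose now that $z>\delta\bar I$. We modify a Gaussian prior so that it satisfies both constraints exactly. Let $\zeta_\ell\sim N(0,t_\ell)$, $\ell\in G$, be independent, and put
\[
\bar c^2=z^{-1}\sum_{\ell\in G}c_\ell^2t_\ell,\qquad F=\sum_{\ell\in G}(c_\ell^2-\bar c^2)\zeta_\ell^2,\qquad b=16\sqrt V .
\]
The variable $F$ has mean zero, so it is a linear combination of independent centered $\chi^2_1$ variables. These have variance $2$ and fourth cumulant $48$, whence $\E F^4\le15(\E F^2)^2$. H\"older's inequality gives $(\E|F|)^2\ge\E F^2/15$. Also $\E|F|/2=\E(-F)_+\le(\E F^2\,\Prob(F<0))^{1/2}$. Thus $\Prob(F\le0)\ge1/60$, and this is trivially true if $F\equiv0$. By Chebyshev's inequality, $\Prob(|\|\zeta\|^2-z|>b)\le1/128$. Hence the event
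\[
\Omega=\bigl\{F\le0,\ \bigl|\|\zeta\|^2-z\bigr|\le b\bigr\}
\]
has probability at least $1/120$. Since $b\le32\sqrt{(1+M)\bar I}$, we have $b\le\delta z/2$ for large $\bar I$. Then $\kappa:=z/(z-b)$ lies in $[1,1+\delta]$.

Let $\mu_G=\sqrt z\,\zeta/\|\zeta\|$, with $\zeta$ conditioned on $\Omega$. Then $\sum_G\mu_\ell^2=\sum_Gt_\ell$, and $F\le0$ gives $\sum_Gc_\ell^2\mu_\ell^2\le\sum_Gc_\ell^2t_\ell$. So the prior is supported on $\Theta_u(r)$.

On $\Omega$, the vector $\zeta'=\sqrt\kappa\,\zeta$ has the same direction as $\mu_G$, and $z\le\|\zeta'\|^2\le z+4b$. The event $\Omega$ is invariant under $\zeta\mapsto-\zeta$. Therefore the factor of $\Lambda$ that depends on $y=(X_\ell/\varepsilon)_{\ell\in G}$ satisfies
\begin{align*}
\Lambda_G(y)=\E\bigl[e^{-z/2}\cosh\langle\mu_G,y\rangle\bigm|\Omega\bigr]
&\le120\,e^{2b}\,\E\bigl[e^{-\|\zeta'\|^2/2}\cosh\langle\zeta',y\rangle\bigr]\\
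&=120\,e^{2b}\prod_{\ell\in G}\frac{dN(0,1+\kappa t_\ell)}{dN(0,1)}(y_\ell).
\end{align*}
For $v=\kappa t_\ell$ we have $hv\le1/2$, and a direct computation gives
\[
\log\E_0\Bigl(\frac{dN(0,1+v)}{dN(0,1)}\Bigr)^{1+h}=-\frac h2\log(1+v)-\frac12\log(1-hv)\le h\psi(v)+\frac{h^2v^2}2 .
\]
Moreover, $\psi(\kappa t)\le\kappa^2\psi(t)$, because $\psi'(\kappa t)\le\kappa\psi'(t)$. By the choice of $h$, $h^2\kappa^2V/2\le h\delta\bar I$. Combining these bounds with \eqref{large}, we get
\[
\log\E_0\Lambda^{1+h}\le2\log120+4b+h\bigl((1+\delta)^2+\delta\bigr)\bar I\le10+4b+h(1+4\delta)\bar I .
\]
If $\bar I$ exceeds a constant depending only on $\gamma$, then $10+4b\le h\delta\bar I$. Since $5\delta=\gamma/2$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACR} K. Abraham, I. Castillo and E. Roquain. Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52 (2024).

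\bibitem{ABDL} L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. \emph{Ann. Statist.} 38 (2010).

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194 (2021), 795--815.

\bibitem{BMNT} C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51 (2023).

\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46 (2018).

\bibitem{BS} C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11 (2017).

\bibitem{Er} M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990).

\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194 (2021), 475--495.

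\bibitem{HL} Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335 (2026).

\bibitem{Hu} W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897 (2026).

\bibitem{IS} Yu. I. Ingster and N. A. Stepanova. Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199 (2014).

\bibitem{ISu} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{Kr} A. Krishnamurthy. Minimax structured normal means inference. arXiv:1506.07902 (2015).

\bibitem{KZ} A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. \emph{Adv. Math.} 445 (2024).

\bibitem{LPRZ} D. Z. Lee, F. Pernice, A. Rajaraman and I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723 (2025).

\bibitem{LW} L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55 (1949), 961--962.

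\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830 (2023).

\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347 (2022).

\bibitem{RV} A. Ruci\'nski and A. Vince. Strongly balanced graphs and random graphs. \emph{J. Graph Theory} 10 (1986), 251--264.

\bibitem{ST} N. Stepanova and M. Turcicova. Exact variable selection in sparse nonparametric models. \emph{Electron. J. Stat.} 19 (2025).

\bibitem{Ta} M. Talagrand. Are many small sets explicitly small? \emph{Proc. 42nd STOC} (2010), 13--35.

\bibitem{YY} C. Ye and Y. Yang. High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482 (2018).

\bibitem{ZTS} X. Zhao, M. Turcicova and N. A. Stepanova. Adaptive almost full recovery in sparse nonparametric models. arXiv:2512.10488 (2025).

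\end{thebibliography}

\end{document}
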